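\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{The Ad Types Problem without Gap Rules:\\ Near-Linear Time for Any Fixed Number of Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ad Types Problem without gap rules asks for a maximum-weight assignment of ads to $n$ ordered slots, where each of $k$ ad types has its own non-increasing discount curve. Colini-Baldeschi, Mestre, Schrijvers and Wilkens compute the allocation and the VCG prices in $O(n^2(k+\log n))$ time, and the payments under reserve prices in $O(n^3(k+\log n))$ time.

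For $2\le k\le n$ and arbitrary real inputs, we solve all three tasks deterministically with $n(k\log n)^{O(k)}$ arithmetic operations. This is $n\polylog n$ for every fixed $k$. A variant uses $n\,2^{O(\sqrt{\log n\log k})}$ operations, which is $n^{1+o(1)}$ whenever $k=n^{o(1)}$. Once the allocation is known, all payments under advertiser-specific reserves take $O(nk(k+\log n)\log n)$ operations. If the inputs are integers of size at most $C$, we also obtain the allocation and the VCG prices in expected time $nk\polylog(nC)$, which is optimal up to the polylogarithmic factor.
\end{abstract}

\section{Introduction}

Position auctions \cite{V07,EOS07} are the standard model for selling a ranked list of ad slots. A single discount curve describes how attention falls from one slot to the next, and sorting the bids gives the best allocation. Content feeds do not fit this model, because they mix videos, links and other formats whose action rates fall at different speeds.

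Colini-Baldeschi, Mestre, Schrijvers and Wilkens \cite{CMSW19} introduced the \emph{Ad Types Problem} for this setting. There are $n$ slots and $k$ types, and an ad of type $\theta$ with value $v$ is worth $v\alpha^\theta_j$ in slot $j$. Their model also allows gap rules, which make the problem hard to approximate. Their main algorithm, like all of ours, is for the problem without gap rules. It is a version of the Hungarian algorithm that adds one slot at a time and runs in $O(n^2(k+\log n))$ time.

An instance consists of only $O(nk)$ numbers, so one may hope to save another factor of $n$. The difficulty is that small changes have global effects.

\begin{example}
Let link ads have values $2n,2n-2,\dots,2$ and video ads have values $2n-1,2n-3,\dots,1$. Give both types the same positive, strictly decreasing discount curve. The optimal allocation alternates between links and videos, and withdrawing the best link ad changes the type shown in every slot. If slots are added from top to bottom, each new slot changes the VCG price of every earlier one. Keeping these prices up to date explicitly takes $\Omega(n^2)$ time.
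\end{example}

We show that the problem can nevertheless be solved exactly in near-linear time for every fixed $k$, with no dependence on the size or precision of the numbers. We write it as a flow problem with $2nk$ arcs and convex costs. For each arc we keep a probability density that represents a guess at its optimal flow. Each iteration finds an inequality that the optimal flow satisfies but that the guesses violate on average, and reweights the densities accordingly. The density at the optimal flow then grows by a constant factor, however small the differences in welfare may be. Hence $O(nk\log n)$ iterations suffice. The network has width $O(k)$, which lets us perform an iteration in polylogarithmic amortized time for fixed $k$.

\subsection{Related Work}

\paragraph{Assignment Problem.}
The Hungarian algorithm \cite{K55,FT87} takes $O(kn^3)$ time on an Ad Types instance. We know of no published bound for the problem that improves on \cite{CMSW19}. Minimum-cost flow with polynomially bounded integer data can now be solved in almost-linear time \cite{CKL22,BCK23}, and in near-linear expected time by a recent preprint of Wice \cite{W26}. However, the bipartite graph has $\Theta(kn^2)$ edges, so applying these algorithms directly gives no gain. The weights of one type form a Monge array, up to sign. Aggarwal et al.\ \cite{ABKKS95} give fast matching algorithms for several classes of single Monge arrays, whereas here $k$ arrays compete for the same slots.

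\paragraph{Flows with Convex Costs.}
Classical scaling algorithms \cite{M86,HS90} avoid listing the linear pieces of a convex cost, but their bounds are at least quadratic on our network. Chen et al.\ \cite{CKL22} handle convex costs described by suitable barriers, and there are fast interior point methods for small treewidth \cite{DLY21,DY23}. Those running times depend on the numerical accuracy required.

Our main algorithm borrows several ideas. Its outline, with many small dual steps found by a dynamic data structure and with arcs updated lazily, follows van den Brand et al.\ \cite{BCK24}. The densities are continuous exponential weights, as in online learning \cite{C91} and the entropic barrier \cite{BE15}. Fixing an arc once its flow is certain goes back to Tardos \cite{T85}, and our data structure uses the barycentric spanners of Awerbuch and Kleinberg \cite{AK08}. Our algorithm for integer inputs is a form of iterative refinement (compare \cite{AKPS19}).

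\paragraph{Ad Auctions.}
Elzayn et al.\ \cite{ECLS21} study equilibria in the Ad Types model. VCG prices for assignments are the least dual prices \cite{L83} and can be found by shortest paths. Payments under reserves are determined by Myerson's identity \cite{M81}. Iyengar and Kumar \cite{IK06} compute such payments with one parametric matching problem per bidder, and \cite{CMSW19} use one further allocation per bidder. We compute them for all bidders together. To do so we combine the sparse set of edges identified in \cite{CMSW19} with separators and geometric queries, in the spirit of Cabello and Knauer \cite{CK09}.

\subsection{Contributions}

All results are for the problem without gap rules and for $2\le k\le n$.
\begin{itemize}
\item {\bf Optimal Allocation.} For real inputs we find an optimal allocation deterministically with
\[
n\cdot\min\Big\{(k\log n)^{O(k)},\ 2^{O(\sqrt{\log n\log k})}\Big\}
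\]
operations (Theorem~\ref{thm:main}). This is our main result. The bound is near-linear for fixed $k$, almost linear for $k=n^{o(1)}$, and polynomially below $n^2$ for $k\le n^{\epsilon_0}$, where $\epsilon_0>0$ is an absolute constant.

\item {\bf Many Types.} For larger $k$ our improvement of the allocation time requires bounded precision. For integer inputs of size at most $C$, we reduce the problem to $O(\log(nC))$ sparse minimum-cost flow problems. With \cite{W26} this gives expected time $nk\polylog(nC)$, against a lower bound of $\Omega(nk)$ (Theorem~\ref{thm:integer}).

\item {\bf Pricing.} VCG prices can be computed within each of these bounds (Theorem~\ref{thm:vcg}). Given the allocation, we compute all payments under advertiser-specific reserves with $O(nk(k+\log n)\log n)$ operations (Theorem~\ref{thm:reserve}). For fixed $k$, the time for the whole auction with reserves falls from $O(n^3\log n)$ to $n\polylog n$.
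\end{itemize}
The results are asymptotic, and the constants in the main algorithm are large.

\section{Preliminaries}

We define the problem, recall the payment rule, and describe the flow network on which our allocation algorithms work.

\subsection{The Ad Types Problem}

Each type $\theta\in\{1,\dots,k\}$ has discounts $\alpha^\theta_1\ge\dots\ge\alpha^\theta_n\ge0$ and ads with values $v^\theta_1\ge\dots\ge v^\theta_{n+1}\ge0$. As in \cite{CMSW19}, the values are given in sorted order. Ads beyond the best $n+1$ of a type affect neither the optimal welfare nor the payments, and shorter lists are padded with zeros. We assume $2\le k\le n$ throughout.

An \emph{allocation} places one ad in each of the slots $1,\dots,n$. All other ads go to a dummy slot $n+1$, where $\alpha^\theta_{n+1}=0$. The \emph{welfare} is the sum of $v^\theta_i\alpha^\theta_j$ over all ads and their slots, and the goal is to maximize it. By the rearrangement inequality we may restrict attention to \emph{sorted} allocations, in which the $i$th slot given to type $\theta$ holds the $i$th ad of that type.

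For real inputs, an \emph{operation} is an addition, subtraction, multiplication, division or comparison, or an ordinary step on indices and pointers.

\subsection{Auction Theory}

In the auction, the values are bids and each ad may have its own reserve $r\ge0$. Ads that bid below their reserves are discarded before the instance is formed. Let $W$ be the optimal welfare. Suppose that an ad $i$ of type $\theta$, value $v$ and reserve $r$ wins slot $j$, and let $W_i(r)$ be the optimal welfare when its value is replaced by $r$. By \cite[Section~3.4]{CMSW19}, the incentive-compatible rule under which losers pay nothing charges this ad
\begin{equation}\label{eq:pay}
W_i(r)-\big(W-v\alpha^\theta_j\big).
\end{equation}
For $r=0$ this is the VCG price.

\subsection{A Flow Network}

The network has a vertex $j$ with supply $1$ for each slot $j\le n$, a vertex $(\theta,j)$ for each type and each $j\le n$, and a sink with demand $n$. Every symbol $(\theta,n+1)$ denotes the sink. Let $V^\theta(s)=v^\theta_1+\dots+v^\theta_s$, interpolated linearly on $[0,n]$. For each $\theta$ and $j\le n$ there are two arcs:
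\begin{itemize}
\item $j\to(\theta,j)$, with capacity $1$ and cost $0$;
\item $(\theta,j)\to(\theta,j+1)$, with capacity $n$ and cost $-(\alpha^\theta_j-\alpha^\theta_{j+1})V^\theta(s)$ for $s$ units.
\end{itemize}
There are $m=2nk$ arcs, which we order by $j$. We write $U_e$ for the capacity of arc $e$ and $f_e$ for its cost, and put $f(x)=\sum_ef_e(x_e)$. Each $f_e$ is convex and is linear between consecutive integers. A \emph{flow} is a real vector that meets all supplies, demands and capacities.

\begin{lemma}\label{lem:flow}
Integral flows correspond to sorted allocations, and the cost of such a flow is minus the welfare. The lexicographically smallest minimum-cost flow $x^*$ is integral.
\end{lemma}
\begin{proof}
An integral flow selects a type for each slot. If type $\theta$ receives slots $j_1<j_2<\cdots$, then the arc leaving $(\theta,j)$ carries $s_j=|\{i:j_i\le j\}|$, and
\[
\sum_iv^\theta_i\alpha^\theta_{j_i}
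=\sum_iv^\theta_i\sum_{j=j_i}^n(\alpha^\theta_j-\alpha^\theta_{j+1})
=\sum_{j=1}^n(\alpha^\theta_j-\alpha^\theta_{j+1})V^\theta(s_j).
\]
By flow integrality, any flow $x$ is a convex combination of integral flows in the box $\prod_e[\lfloor x_e\rfloor,\lceil x_e\rceil]$, on which $f$ is affine. If $x$ is optimal then so are these flows, and one of them is lexicographically no larger than $x$.
\end{proof}

\section{Ad Types Problem without Gap Rules}

Section~\ref{ss:main} gives the algorithm for real inputs, and Section~\ref{ss:many} treats integer inputs with many types. Sections~\ref{ss:vcg} and~\ref{ss:reserve} compute the payments.

\subsection{Finding the Optimal Allocation}\label{ss:main}

The algorithm computes $x^*$. It has an integer parameter $\rho\ge2$, which measures the accuracy of its data structure. For the near-linear bound we will take $\rho=2$.

\paragraph{Densities and windows.}
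Each arc is either \emph{live} or \emph{fixed}. A live arc $e$ has a convex piecewise linear function $L_e$ on $[0,U_e]$, and $P_e$ denotes the probability density on $[0,U_e]$ proportional to $\exp(-L_e)$. The arc also has a \emph{window} $[c_e-w_e,c_e+w_e]\subseteq[0,U_e]$ with $w_e>0$, which is a short interval near the mean of $P_e$. We write
\[
u_e(s)=(s-c_e)/w_e,\qquad u^*_e=u_e(x^*_e).
\]
Define $g_e$ and $\delta_e\ge0$ so that $g_e-\delta_e$ and $g_e+\delta_e$ are the least and greatest slopes of $f_e$ inside the window. To \emph{refresh} an arc is to compute a new window from $L_e$, by Lemma~\ref{lem:window} below, and then to find $g_e$ and $\delta_e$ by binary search.

An arc is fixed when $x^*_e$ becomes known. From then on $c_e=x^*_e$ and $w_e=g_e=\delta_e=0$, and $P_e$ no longer changes. Sums that involve $u_e$ range over live arcs only. A flow $y$ is \emph{in the windows} if $|y_e-c_e|\le w_e$ for all arcs.

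\paragraph{Directions.}
Let $x^0$ be the flow that gives every slot to type $1$. A \emph{direction} $D=(\sigma,\pi)$ consists of a real number $\sigma$ and real vertex potentials $\pi$. With $\tau_e=\pi(\text{head of }e)-\pi(\text{tail of }e)$, it determines
\[
a_e=w_e(\sigma g_e-\tau_e),\qquad
t=\sum_e\tau_e(x^0_e-c_e),\qquad
\|D\|=\sum_e|a_e|.
\]
The sum $\sum_e\tau_ex_e$ is the same for all flows $x$. Hence every flow $x$ that agrees with $c$ on the fixed arcs satisfies
\begin{equation}\label{eq:identity}
\sum_ea_eu_e(x_e)=\sigma\langle g,x-c\rangle-t.
\end{equation}

The data structure provides a list of directions $D_i$ with \emph{weights} $\omega_i\ge\|D_i\|$. The weight of a combination $\sum_i\lambda_iD_i$ is $\sum_i|\lambda_i|\omega_i$. The list is a \emph{summary of quality $\rho$} if every direction $D$ has the same pair $(\sigma,t)$ as some combination of weight at most $\rho\|D\|$. For a combination with weight $\omega$ and $\sigma\ge0$, put
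\[
b_e=\sigma\delta_ew_e,\qquad \beta=\sum_eb_e.
\]
We call $\omega+\beta$ the \emph{mass} of the combination. It is at least $\sum_e(|a_e|+b_e)$.

A step of Algorithm~\ref{alg:main} adds $a_eu_e+b_e|u_e|$ to each $L_e$. The \emph{drift} of an arc is $|\sum a_e|+\sum b_e$, where both sums are over the steps since its last refresh. With the absolute constant $K$ of Lemma~\ref{lem:window} and a sufficiently large absolute constant $K_1$, set
\[
\eta=\frac1{128K^4\rho},\qquad w_{\min}=\frac1{K_1m^2}.
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Make every arc live, set $L_e\gets0$, and refresh it.
\WHILE{some arc is live}
\STATE Choose $D$ from the current summary by Lemma~\ref{lem:direction}.
\IF{$D$ has mass $0$}
\STATE Add $1$ to $g_{e_0}$, where $e_0$ is the first live arc. Update the summary and choose $D'$ from it by Lemma~\ref{lem:direction}.\label{ln:tie}
\STATE If $D'$ has mass $0$, fix $e_0$ at $c_{e_0}+t'/\sigma'-t/\sigma$ and start the next iteration. Otherwise set $D\gets D'$.\label{ln:fix1}
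\ENDIF
\STATE Scale $D$ to mass $\eta$. Implicitly add $a_eu_e+b_e|u_e|$ to $L_e$ for all live $e$.\label{ln:step}
\STATE Refresh a set of live arcs that includes all those with drift above $\eta$, and includes $e_0$ if Line~\ref{ln:tie} was executed.\label{ln:refresh}
\STATE Fix each refreshed arc with $w_e<w_{\min}$ at the integer nearest to $c_e$.\label{ln:fix2}
\ENDWHILE
\RETURN the allocation corresponding to the flow $c$.
\end{algorithmic}
\caption{Optimal allocation for real inputs.}\label{alg:main}
\end{algorithm}

\paragraph{Outline of the analysis.}
We measure progress by
\[
\Phi=-\sum_e\ln P_e(x^*_e),
\]
where the sum is over all arcs. Initially $\Phi\le m\ln n$. We will show that each step lowers $\Phi$ by $\Omega(\rho^{-2})$ and that $\Phi$ stays above $-O(m\log m)$. A tree over the arcs maintains the summary and decides which arcs to refresh. Two choices of this tree give the following bounds.

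\begin{theorem}\label{thm:main}
For an instance without gap rules with $n$ slots, $2\le k\le n$ types, and real values and discounts, Algorithm~\ref{alg:main} finds an optimal allocation. It can be implemented deterministically with $n(k\log n)^{O(k)}$ operations, and also with $n\,2^{O(\sqrt{\log n\log k})}$ operations.
\end{theorem}

\subsubsection{Choosing Windows}

Here we consider one arc and drop the subscript. Let $X$ have density $P\propto\exp(-L)$. A window inside $[0,U]$ \emph{fits} $L$ if
\begin{equation}\label{eq:fit}
|\EE\,u(X)|\le\frac1{4\rho},\qquad
\EE|u(X)|\ge4,\qquad
P(s)\le\frac Kw\exp\Big(-\frac{|u(s)|}K\Big)\ \text{ for all }s.
\end{equation}
Our functions $L$ are sums of a linear term and some number $q$ of nonnegative multiples of terms $|s-c|$. We store these in a balanced search tree with subtree sums. Inserting a term, evaluating $L$, and finding a minimizer or a sublevel interval then take $\polylog(q+2)$ operations each.

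\begin{lemma}\label{lem:window}
There is an absolute constant $K\ge1$ with the following property. Using $\rho^{O(1)}\polylog(q+2)$ operations, we can find a window with $\max P\ge1/(Kw)$ that fits $L+au+b|u|$ whenever $|a|+|b|\le1/(K\rho)$.
\end{lemma}
\begin{proof}
Normalize $L$ so that its minimum is $L(s_0)=0$, and let $\ell>0$ be the length of the interval $\{s\in[0,U]:L(s)\le1\}$. Convexity gives $L(s)\ge|s-s_0|/\ell-1$. Thus $\ell/3\le\int\exp(-L)\le6\ell$, and
\[
\frac1{6\ell}\le\max P\le\frac3\ell,\qquad
P(s)\le\frac9\ell\exp(-|s-s_0|/\ell).
\]
Choose any $w\in[\ell/200,\ell/100]$ and any $c$ within $w/(8\rho)$ of $\EE X$.

Since $P\le3/\ell$, every real $z$ satisfies $\EE|X-z|\ge\ell/12>8w$. Taking $z=0$ and $z=U$ shows that the window lies in $[0,U]$. Taking $z=c$ gives $\EE|u|>8$. We also have $|\EE u|\le1/(8\rho)$. The tail bound gives $|c-s_0|=O(\ell)$, so the last condition of \eqref{eq:fit} holds with some absolute constant $K_0$.

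Let $\xi=|a|+|b|\le1/(2K_0)$. The perturbation multiplies the unnormalized density by a factor that differs from $1$ by at most $\xi|u|\exp(\xi|u|)$. By the tail bound, this changes the integrals of $1$, $u$ and $|u|$ against $P$ by $O(\xi)$, and it at most halves the rate of decay. So all of \eqref{eq:fit} holds if $K$ is large enough and $\xi\le1/(K\rho)$.

It remains to compute $c$. In the variable $z=(s-s_0)/\ell$, the function $\exp(-L)$, extended by zero, is unimodal, is at most $\min\{1,\exp(1-|z|)\}$, and has integral at least $1/3$. We need its integral and first moment to within a small constant times $1/\rho$. Riemann sums with $\rho^{O(1)}$ points on an interval $|z|=O(\rho)$ achieve this. The exponentials can be evaluated to the required accuracy by Taylor polynomials, with negligible values replaced by zero.
\end{proof}

The drift of a live arc is at most $\eta$ before a step and at most $2\eta\le1/(K\rho)$ after it. Therefore the window of each live arc fits its current $L_e$ at all times.

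\subsubsection{Choosing Directions}

\begin{lemma}\label{lem:direction}
Given the triples $(\sigma_i,t_i,\omega_i)$ of a summary of quality $\rho$, we can find in linear time a combination $D$, of weight $\omega$, for which one of the following holds:
\begin{enumerate}
\item[(i)] $\sigma=0$ and $t>\omega/\rho$;
\item[(ii)] $\sigma>0$, and some flow $y$ in the windows has $\sigma\langle g,y-c\rangle-t=-\omega/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the constraints $|\sigma_iY-t_i|\le\omega_i/\rho$ on one real variable $Y$. Suppose first that they have no common solution. If one constraint is infeasible by itself, then $\sigma_i=0$ and one of $\pm D_i$ satisfies (i). Otherwise two constraints define disjoint bounded intervals, and one of $\pm(D_i/\sigma_i-D_j/\sigma_j)$ satisfies (i).

Now suppose that there is a solution. Some $\sigma_i$ is nonzero, because directions with $\sigma=1$ are represented, so there is a least solution $Y$. It is the left endpoint of the interval of some constraint $i$. Take $D=\pm D_i$ with $\sigma>0$. Then $\sigma Y-t=-\omega/\rho$, and it remains to show that some flow $y$ in the windows has $\langle g,y-c\rangle=Y$.

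By the definition of a summary, every direction $D'$ satisfies $\sigma'Y-t'\le\|D'\|$. Map each vector $y$ in the box $\prod_e[c_e-w_e,c_e+w_e]$ to the number $\langle g,y-c\rangle$ together with its net inflows at all vertices. The image is compact and convex. If it missed the point formed by $Y$ and the net inflows of $x^0$, a separating hyperplane would give a direction $D'$ with
\[
\sigma'Y-\sum_e\tau'_ex^0_e
>\max_y\Big(\sigma'\langle g,y-c\rangle-\sum_e\tau'_ey_e\Big)
=\|D'\|-\sum_e\tau'_ec_e.
\]
This says $\sigma'Y-t'>\|D'\|$, a contradiction.
\end{proof}

The algorithm never computes the flow $y$. Its existence is enough to give an inequality for $x^*$.

\begin{lemma}\label{lem:valid}
Suppose that all arcs fixed so far have their correct values. Then any value assigned in Line~\ref{ln:fix1} is correct, and the combination used in Line~\ref{ln:step} satisfies
\begin{equation}\label{eq:valid}
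\sum_e\big(a_eu^*_e+b_e|u^*_e|\big)\le3\beta-\omega/\rho.
\end{equation}
\end{lemma}
\begin{proof}
For a live arc, the function $f_e(s)-g_es$ has slopes in $[-\delta_e,\delta_e]$ inside the window. Its slopes are at least $\delta_e$ to the right of the window and at most $-\delta_e$ to the left. So for $y_e$ in the window,
\begin{equation}\label{eq:convex}
f_e(x^*_e)-f_e(y_e)\ge g_e(x^*_e-y_e)+\delta_ew_e(|u^*_e|-3).
\end{equation}
Summing and using the optimality of $x^*$ gives
\begin{equation}\label{eq:opt}
\langle g,x^*-y\rangle+\sum_e\delta_ew_e(|u^*_e|-3)\le0
\quad\text{for every flow $y$ in the windows.}
\end{equation}
In case (i) of Lemma~\ref{lem:direction} all $b_e$ vanish, and \eqref{eq:valid} follows from \eqref{eq:identity}. In case (ii), \eqref{eq:identity} gives $\sum_ea_eu^*_e=\sigma\langle g,x^*-y\rangle-\omega/\rho$, and \eqref{eq:valid} follows from \eqref{eq:opt}. Positive scaling preserves \eqref{eq:valid}.

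Now suppose that $D$ has mass $0$, so that all $a_e$ vanish. Case (i) would contradict \eqref{eq:identity}. Hence $\sigma>0$, all $\delta_e$ vanish, and $\langle g,x-c\rangle=t/\sigma$ for every flow $x$ that agrees with $c$ on the fixed arcs. By \eqref{eq:convex}, every flow $y$ in the windows is then optimal. Such a flow agrees with $x^*$ on the arcs before $e_0$, since these are fixed. The choice of $x^*$ therefore gives $x^*_{e_0}\le y_{e_0}$.

The vector $g'$ formed in Line~\ref{ln:tie} thus has $\langle g',x^*-y\rangle=x^*_{e_0}-y_{e_0}\le0$. So \eqref{eq:opt} holds for $g'$, and \eqref{eq:valid} follows for $D'$ as before. If $D'$ also has mass $0$, then in the same way $\sigma'>0$ and $\langle g',x^*-c\rangle=t'/\sigma'$. Subtracting gives $x^*_{e_0}-c_{e_0}=t'/\sigma'-t/\sigma$.
\end{proof}

\begin{lemma}[Progress lemma]\label{lem:progress}
Algorithm~\ref{alg:main} fixes every arc $e$ at $x^*_e$ and stops after $O(\rho^2m\log m)$ iterations.
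\end{lemma}
\begin{proof}
Assume inductively that all arcs fixed so far are correct. Consider a step and a live arc $e$. Let $X$ have density $P_e$, and put $H=a_eu_e(X)+b_e|u_e(X)|$ and $\xi_e=|a_e|+b_e$. Since $\xi_e\le\eta\le1/(2K)$, the tail bound in \eqref{eq:fit} gives
\[
\EE\big[H^2\exp|H|\big]\le\xi_e^2\int_{\RR}Kz^2\exp\Big(-\frac{|z|}{2K}\Big)\,dz=32K^4\xi_e^2.
\]
We have $\exp(-H)\le1-H+H^2\exp|H|$ and $\ln z\le z-1$. The other two conditions of \eqref{eq:fit} therefore give
\[
\ln\EE\exp(-H)\le\frac{|a_e|}{4\rho}-4b_e+32K^4\xi_e^2.
\]
The step changes $-\ln P_e(x^*_e)$ by exactly $a_eu^*_e+b_e|u^*_e|+\ln\EE\exp(-H)$. We sum over the live arcs and use \eqref{eq:valid} and $\sum_e\xi_e\le\omega+\beta=\eta$. The change in $\Phi$ is at most
\[
3\beta-\frac\omega\rho+\frac\omega{4\rho}-4\beta+32K^4\eta^2
\le-\frac{3\eta}{4\rho}+\frac\eta{4\rho}=-\frac\eta{2\rho}.
\]
Nothing else changes $\Phi$, so $\Phi\le m\ln n$ throughout.

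The initial windows have $w_e\ge1/200>w_{\min}$. At a later refresh the old window still fits, so
\[
\frac1{Kw_{\rm new}}\le\max P_e\le\frac K{w_{\rm old}}\le\frac K{w_{\min}}.
\]
Every window ever computed thus has $w\ge w_{\min}/K^2$. Applying \eqref{eq:fit} to the last window $(c,w)$ computed for an arc $e$, live or fixed, gives
\begin{equation}\label{eq:lower}
-\ln P_e(x^*_e)\ge\ln\frac{w_{\min}}{K^3}+\frac{|x^*_e-c|}{Kw}.
\end{equation}
Summing \eqref{eq:lower} and using $\Phi\le m\ln n$ shows, for each arc, that
\[
|x^*_e-c|\le w\cdot Km\ln(nK^3/w_{\min}).
\]
If $w<w_{\min}$ and $K_1$ is large enough, the right side is less than $1/2$. As $x^*_e$ is an integer, Line~\ref{ln:fix2} is correct. Together with Lemma~\ref{lem:valid}, this completes the induction.

Finally, \eqref{eq:lower} gives $\Phi\ge-O(m\log m)$, so there are $O(\rho^2m\log m)$ steps. At most $m$ further iterations end in Line~\ref{ln:fix1}.
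\end{proof}

\subsubsection{Maintaining the Summary}

Place the arcs, in order, at the leaves of a balanced tree with at most $B$ children per node and with $h=O(1+\log m/\log B)$ levels. Let $E_\nu$ be the set of arcs below node $\nu$. The \emph{boundary} of $\nu$ consists of the vertices that meet both $E_\nu$ and its complement. The arcs come in groups of $2k$, one for each slot, and each vertex meets at most two groups, which are consecutive. So every boundary has $O(k)$ vertices.

A \emph{local direction} at $\nu$ consists of a number $\sigma$ and potentials on the endpoints of $E_\nu$. Its value $t$ and its norm are defined as before, with sums over $E_\nu$. Its \emph{trace} consists of $\sigma$, $t$ and the potentials on the boundary. Let $d=O(k)$ bound the dimension of all traces.

Each node keeps a list of local directions, each with a weight that is at least its norm. The list has \emph{quality $\gamma$} if every local direction $D$ has the same trace as some combination of weight at most $\gamma\|D\|$. The root has empty boundary, so its list is a summary. At a leaf $e$ we use the three local directions
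\[
(\sigma,\pi(\text{tail}),\pi(\text{head}))=(1,0,g_e),\quad(0,1,1),\quad(0,0,1),
\]
with weights $0$, $0$ and $w_e$. They form a basis in which the last coefficient is $\tau_e-\sigma g_e$, so this list has quality $1$.

At an internal node, a coefficient vector $\lambda$ on the children's lists specifies one combination for each child. These combinations join to a local direction at $\nu$ exactly when they agree on $\sigma$ and on shared vertices. A shared vertex lies in the boundaries of the children concerned, so agreement is a system of linear equations on their traces. Let $\Lambda$ be the space of vectors $\lambda$ that satisfy it. The trace $z(\lambda)$ at $\nu$ is a linear function of the children's traces. The weight $\omega(\lambda)=\sum_i|\lambda_i|\omega_i$ bounds the norm.

The list at $\nu$ is a finite subset of $\Lambda$. For each entry we store only $\lambda$, $z(\lambda)$ and $\omega(\lambda)$. The list has \emph{loss $\kappa$} if every $\lambda\in\Lambda$ has the same trace as some combination of its entries of weight at most $\kappa\,\omega(\lambda)$. If the children have quality $\gamma$, such a list has quality $\kappa\gamma$. Indeed, given a local direction at $\nu$, we may replace its restriction to each child by a combination with the same trace. These combinations still agree, and the trace at $\nu$ is unchanged.

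To keep the lists short we use barycentric spanners \cite{AK08}, in the following approximate form.

\begin{lemma}\label{lem:spanner}
Let $Q$ be a compact set that spans $\RR^p$. Suppose that we can maximize the absolute value of any linear function over $Q$ to within a factor of $2$. With $p^{O(1)}$ such maximizations and other operations, we can find a basis contained in $Q$ in which every point of $Q$ has coordinates in $[-4,4]$.
\end{lemma}
\begin{proof}
Start with the identity matrix. Replace each column in turn by a point of $Q$ that approximately maximizes the absolute determinant. The $i$th linear function maximized, scaled to equal $1$ at the $i$th point, vanishes at the earlier points and has absolute value at most $2$ on $Q$. With these functions as coordinates, our points have determinant $1$, and any $p$ points of $Q$ have absolute determinant at most $2^pp!$. Now keep replacing a column as long as some maximization finds a replacement that doubles the absolute determinant. This stops after $O(p\log(p+1))$ replacements, and Cramer's rule then gives the bound.
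\end{proof}

\begin{lemma}\label{lem:lists}
The list of a node can be computed from those of its children in either of two ways:
\begin{enumerate}
\item[(a)] for $B=2$, with loss $2^{1/h}$, where both the length of the list and the number of operations are $(kh)^{O(k)}$;
\item[(b)] for any $B$, with loss $4d$, length at most $d$, and $(Bk)^{O(1)}$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Start with the entries of both children, and view each through the pair of traces that it defines in $\RR^{2d}$, with zero for the other child. We impose the $O(k)$ agreement equations one at a time.

To impose $\phi=0$, keep the entries with $\phi=0$. Replace the others by all differences $\lambda/\phi(\lambda)-\lambda'/\phi(\lambda')$ of two of them. In a combination with $\phi=0$, the positive and negative contributions to $\phi$ have equal totals, so they can be matched fractionally. This rewrites the combination in terms of the new entries without increasing its weight.

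After each equation we shorten the list as follows. Among the entries of weight zero, keep a set whose trace pairs form a basis of their span, and work modulo that span. Scale all other entries to weight $1$. Apply Lemma~\ref{lem:spanner} in the space that they span, maximizing by inspection. In the resulting coordinates, divide the cube of points with coordinates in $[-4,4]$ into cells of side at most $\epsilon/(2d)$. Keep the basis and one entry from each nonempty cell.

A discarded entry differs from a kept one by a combination of the basis of weight at most $\epsilon$, plus a combination of weight zero. So shortening loses a factor of at most $1+\epsilon$ and leaves $O(d/\epsilon)^{2d}$ entries. A suitable $\epsilon=1/\Theta(kh)$ makes the total loss at most $2^{1/h}$. The work is polynomial in $k$ and the length of the lists.

(b) The vectors of weight zero form a subspace $\Lambda_0$ of $\Lambda$. Keep members of $\Lambda_0$ whose traces form a basis of $z(\Lambda_0)$. Modulo $z(\Lambda_0)$, the set $Q=\{z(\lambda):\lambda\in\Lambda,\ \omega(\lambda)\le1\}$ is compact and spans $z(\Lambda)$. Apply Lemma~\ref{lem:spanner} to $Q$ and keep the corresponding vectors $\lambda$. This gives at most $d$ entries in all, and loss at most $4d$.

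It remains to maximize a nonzero linear function $\phi$ over $Q$. Up to scaling, this means minimizing $\omega(\lambda)$ subject to $\lambda\in\Lambda$ and $\phi(z(\lambda))=1$. In the variables $\omega_i\lambda_i$, we must minimize the $\ell_1$ norm over an affine subspace of $\RR^q$, where $q=O(Bk)$.

Let $\mu$ be the minimum, and let $R$ be the $\ell_1$ norm of the point of least Euclidean norm in the subspace. Then $\mu\le R\le q\mu$, and by Pythagoras this point is within Euclidean distance $R$ of a minimizer. From it, run $T=q^3$ steps of projected subgradient descent with step size $s=R/q^2$. Subgradients have squared length at most $q$. By the standard bound, the best iterate has value at most
\[
\mu+\frac{R^2}{2Ts}+\frac{sq}2=\mu+\frac Rq\le2\mu.
\]
All projections and preimages are found by Gaussian elimination.
\end{proof}

\subsubsection{Implicit Updates}

Each node $\nu$ stores a \emph{pending} combination of its list, which accounts for increments $a_e$ not yet applied to the arcs of $E_\nu$. It also stores a pending number $\sigma_\nu\ge0$, which accounts for increments $b_e=\sigma_\nu\delta_ew_e$, and the sum $\sum_{e\in E_\nu}\delta_ew_e$. The \emph{load} of $\nu$ is the weight of its pending combination plus $\sigma_\nu$ times this sum.

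Line~\ref{ln:step} adds $D$ and $\sigma$ to the pending data of the root, which raises its load by at most $\eta$. To \emph{push} a node, we expand its pending combination in the children's lists, add the coefficients and $\sigma_\nu$ to the children's pending data, and clear the node. Pushing preserves the increments owed to each arc and does not increase the total load.

Before refreshing an arc, fixing it, or changing $g_e$, we push all its ancestors, starting at the root. We then add the leaf's pending increments to $L_e$ and clear the leaf. Nothing is now pending on this path, so we can make the change and recompute the lists and sums along the path from the bottom up. No other list is affected.

In Line~\ref{ln:refresh} we first refresh $e_0$ if required. Then, while some node has load above $\eta/h$, we push it if it is internal and refresh it if it is a leaf. Line~\ref{ln:fix2} is applied after each refresh, with the nearest integer found by binary search. When this ends, the drift of each live arc is at most the total load on its path, which is at most $\eta$.

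\begin{lemma}\label{lem:lazy}
After initialization, an iteration uses $O(h^3)$ pushes, list computations and refreshes, amortized.
\end{lemma}
\begin{proof}
Consider $\sum_\nu(h-\mathrm{depth}(\nu))\cdot\mathrm{load}(\nu)$, where the root has depth $0$. A step raises this sum by at most $\eta h$, and nothing else raises it. Treating a node with load above $\eta/h$ lowers it by at least $\eta/h$. So there are at most $h^2$ such events per iteration, amortized, in addition to $O(1)$ changes to $e_0$. Each involves $O(h)$ nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness follows from Lemmas~\ref{lem:flow} and~\ref{lem:progress}. Including initialization, there are $O(\rho^2h^3m\log m)$ pushes, list computations and refreshes.

With $B=2$ and Lemma~\ref{lem:lists}(a), we have $h=O(\log n)$ and the summary has quality $\rho=2$. Each action takes $(k\log n)^{O(k)}$ operations, which gives the first bound.

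For the second bound let $N=\lceil\sqrt{\log_2n\log_2k}\rceil$, and use $B=2^N$ with Lemma~\ref{lem:lists}(b). Since $2\le k\le n$, we have $h=O(\sqrt{\log n/\log k})$. The summary has quality $\rho=(4d)^h=2^{O(N)}$. Each action takes $(Bk\rho\log n)^{O(1)}=2^{O(N)}$ operations, and $m=n\,2^{O(N)}$.
\end{proof}

For fixed $k$ and rational inputs, the first implementation also keeps all numbers of polynomial length, so it is strongly polynomial. To see this, choose $w$ in Lemma~\ref{lem:window} to be a power of two and $c$ to be a multiple of $w/32$, so that both have $O(\log n)$ bits. The lists and the scaled step depend only on the input and the current data $(c,w,g,\delta)$. An entry is formed from a bounded number of the children's entries by a bounded number of operations. Lengths therefore grow by a constant factor on each of the $O(\log n)$ levels. Finally, a pending coefficient is a sum of products of one step coefficient and at most one list coefficient per level. The product of the denominators of all step and list coefficients ever computed is thus a common denominator of polynomial length.

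\subsection{Large Number of Ad Types}\label{ss:many}

When $k$ is a large power of $n$, Theorem~\ref{thm:main} does not improve on \cite{CMSW19}. For integer inputs we can cover this range with general flow algorithms. Consider a minimum-cost flow problem with linear costs, $M$ vertices and arcs, and integer data of absolute value at most $A$. An integral optimum can be found in expected time $M\polylog(MA)$ by a Las Vegas algorithm \cite[Theorem~2.1]{W26}. If $A=M^{O(1)}$, it can be found deterministically in time $M^{1+o(1)}$ \cite{BCK23}.

Our network has $\Theta(kn^2)$ linear pieces. The next proof shows that $O(\log n)$ pieces per arc are enough to halve the gap to the optimal cost.

\begin{theorem}\label{thm:integer}
Suppose that there are no gap rules, that $2\le k\le n$, and that all values and discounts are integers in $[0,C]$. An optimal allocation can be found in expected time $nk\polylog(nC)$. If $C=n^{O(1)}$, it can also be found deterministically in time $(nk)^{1+o(1)}$. For $C\ge2n+1$, every algorithm that is always correct must read $\Omega(nk)$ numbers on some input.
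\end{theorem}
\begin{proof}
Let $x$ be an integral flow, and put $F_e(s)=f_e(x_e+s)-f_e(x_e)$. Let $\hat F_e$ interpolate $F_e$ linearly between those points among $0,\pm1,\pm2,\pm4,\dots$ that lie in $[-x_e,U_e-x_e]$, and let it be $+\infty$ outside their range. Then $\hat F_e$ is convex and $\hat F_e\ge F_e$.

We claim that $\hat F_e(s/2)\le F_e(s)/2$ for every integer $s\in[-x_e,U_e-x_e]$. This is clear for $s=0$. Otherwise let $p$ be the interpolation point that has the sign of $s$ and satisfies $|s|/2<|p|\le|s|$. Both functions are convex and vanish at $0$, so
\[
\hat F_e(s/2)\le\frac s{2p}F_e(p)\le\frac12F_e(s).
\]

Now minimize $\sum_e\hat F_e(z_e)$ over circulations $z$. This is a linear minimum-cost flow problem with one arc for each piece, reversed for the pieces to the left of $0$. It has $O(nk\log n)$ arcs. The lengths of the pieces are powers of two no larger than $n$, so multiplying the slopes by $2^{\lfloor\log_2n\rfloor}$ makes them integers of absolute value at most $nC^2$. Comparing an integral optimum $z$ with the circulation $(x^*-x)/2$ gives
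\[
f(x+z)-f(x)\le\sum_e\hat F_e(z_e)
\le\sum_e\hat F_e\Big(\frac{x^*_e-x_e}2\Big)\le\frac{f(x^*)-f(x)}2.
\]
So replacing $x$ by $x+z$ at least halves $f(x)-f(x^*)$. This gap is an integer and is initially at most $nC^2$. Hence $O(\log(nC))$ rounds suffice.

For the lower bound, let all values be $1$ and let $\alpha^\theta_j=2(n+1-j)$. Suppose that an execution does not read $\alpha^\theta_j$ and does not give slot $j$ to type $\theta$. Raising $\alpha^\theta_j$ by $1$ gives a valid instance on which that execution is wrong. So at least $n(k-1)$ discounts are read.
\end{proof}

\subsection{Computing VCG Prices}\label{ss:vcg}

Fix an optimal sorted allocation. Its \emph{exchange graph} has the slots $1,\dots,n+1$ as vertices. An ad of type $\theta$ and value $v$ in slot $j$ contributes an arc $j\to j'$ of length $v(\alpha^\theta_j-\alpha^\theta_{j'})$ for every $j'\ne j$. This length is the welfare lost by moving the ad to $j'$. The moves along a simple cycle produce another allocation, so there is no negative cycle. We write $\dist$ for distances in this graph.

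\begin{lemma}\label{lem:pay}
If the winner of slot $j$ has type $\theta$ and reserve $r$, its payment is
\begin{equation}\label{eq:paydist}
\max_{1\le j'\le n+1}\big(r\alpha^\theta_{j'}-\dist(j',j)\big).
\end{equation}
For $r=0$ this equals $-\dist(n+1,j)$.
\end{lemma}
\begin{proof}
Consider any allocation that puts this ad in slot $j'$. The moves that lead to it decompose into simple cycles. If $j'\ne j$, the cycle containing the ad's own move returns from $j'$ to $j$ by moves of other ads. All remaining cycles have nonnegative length. So the other ads lose at least $\dist(j',j)$ in total, and this also holds for $j'=j$.

A shortest simple path from $j'$ to $j$ attains this loss, since it uses no arc leaving $j$. Maximizing over $j'$ and applying \eqref{eq:pay} gives \eqref{eq:paydist}. Arcs leaving $n+1$ have nonpositive length, so $\dist(n+1,j)\le\dist(j',j)$ for all $j'$. This proves the last statement.
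\end{proof}

As in \cite{CMSW19}, only the nearest ads of each type matter. For each slot $j$ and each type, keep at most two arcs into $j$: that of the last ad of the type placed before $j$, and that of the first ad of the type placed after $j$. The latter may be the best loser of the type. Call the resulting graph $G$, and let $S_j$ consist of $j$ and the tails of its incoming arcs in $G$. Then $|S_j|\le2k+1$, and two sweeps build $G$ in $O(nk)$ time.

\begin{lemma}\label{lem:sparse}
The graph $G$ has the same distances as the exchange graph. For each slot $i$, the indices $j$ with $i\in S_j$ form an interval containing $i$. Removing $S_j$ separates the slots before $j$ from those after $j$.
\end{lemma}
\begin{proof}
Among the losers of one type, the best has the shortest arcs. Any other omitted arc $i\to j$, for an ad of type $\theta$ and value $v$, passes over a slot $l$ that holds an ad of the same type, say of value $v'$. The length of the path $i\to l\to j$ minus that of the arc is $(v'-v)(\alpha^\theta_l-\alpha^\theta_j)$. This is at most $0$ because the allocation is sorted. Induction on $|i-j|$ proves the first claim.

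For $i\ne j$, we have $i\in S_j$ exactly when some type present in slot $i$ does not occur strictly between $i$ and $j$. This gives the second claim. If an arc $i\to i'$ of $G$ passes over $j$, then $i\in S_i\cap S_{i'}$, so $i\in S_j$. This gives the third.
\end{proof}

\begin{theorem}\label{thm:vcg}
Given an optimal sorted allocation of an instance without gap rules, all VCG prices can be computed with $O(nk^2)$ operations. For integer inputs they can also be computed within the time bounds of Theorem~\ref{thm:integer}.
\end{theorem}
\begin{proof}
We need the distances from $n+1$ in $G$. Sweep through $S_1,\dots,S_{n+1}$, keeping a matrix of arc lengths on the current set. Eliminate each vertex other than $n+1$ at the last set that contains it. To do so, record its incoming arcs and replace the two-arc paths through it by shortcuts. By Lemma~\ref{lem:sparse} its remaining neighbors lie in the current set, and the shortcuts stay within that set. Each elimination therefore takes $O(k^2)$ operations and preserves the remaining distances. The recorded arcs then give all distances from $n+1$, in reverse order of elimination.

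For integer inputs, we can instead solve one minimum-cost flow problem in $G$, with capacities $n$, that sends a unit from $n+1$ to every other vertex. A shortest path tree is feasible, so an optimal flow uses only arcs of reduced length zero with respect to the distances. These arcs reach every vertex, and a search along them recovers the distances.
\end{proof}

\subsection{Applying Reserve Prices}\label{ss:reserve}

Evaluating \eqref{eq:paydist} separately for each winner would take quadratic time. We share the work by grouping paths according to a separator vertex that they visit.

\begin{theorem}\label{thm:reserve}
Given an optimal sorted allocation of an instance without gap rules, the payments of all winners under advertiser-specific reserves can be computed deterministically with $O(nk(k+\log n)\log n)$ operations.
\end{theorem}
\begin{proof}
First compute the distances from $n+1$ by Theorem~\ref{thm:vcg}. Using them as potentials lets us run Dijkstra's algorithm in any subgraph of $G$.

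We recurse on a set $I$ of slots, starting with all $n+1$. Let $l$ be the median of $I$, and write $\dist_I$ for distances in the subgraph induced by $I$. For each $s\in S_l\cap I$, compute all distances $\dist_I$ to and from $s$. For each type $\theta$, build the upper envelope
\[
\psi_{s,\theta}(r)=\max_{j'\in I}\big(r\alpha^\theta_{j'}-\dist_I(j',s)\big).
\]
For each winner in a slot $j\in I$, with type $\theta$ and reserve $r$, record the candidate $\psi_{s,\theta}(r)-\dist_I(s,j)$. Infinite distances are ignored. Then recurse on the two parts of $I\setminus S_l$ on either side of $l$. Each winner pays its largest candidate.

Every candidate comes from a walk from some $j'$ to $j$, so it is at most \eqref{eq:paydist}. Conversely, take a maximizing $j'$ and a shortest path from $j'$ to $j$ in $G$. By Lemma~\ref{lem:sparse}, this path stays inside one part of the recursion until one of its vertices is chosen as $s$. The candidate recorded at that point equals \eqref{eq:paydist}.

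The subgraph induced by $I$ has at most $2k|I|$ arcs. For one vertex $s$, the two shortest path computations take $O(|I|(k+\log n))$ operations \cite{FT87}. The slopes $\alpha^\theta_{j'}$ are already sorted, so the $k$ envelopes take $O(k|I|)$ operations. Each candidate takes one binary search. There are at most $2k+1$ choices of $s$ in a call, the recursion has depth $O(\log n)$, and the sets at each depth are disjoint. This gives the bound.
\end{proof}

Both bounds of Theorem~\ref{thm:main} absorb this cost.

\begin{corollary}
For the Ad Types Problem without gap rules, with real inputs and $2\le k\le n$, an optimal allocation and all incentive-compatible payments, with or without reserves, can be computed deterministically with $n\cdot\min\{(k\log n)^{O(k)},\,2^{O(\sqrt{\log n\log k})}\}$ operations.
\end{corollary}

\begin{thebibliography}{99}\small

\bibitem{AKPS19} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. In \emph{SODA}, 2019.

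\bibitem{ABKKS95} A.~Aggarwal, A.~Bar-Noy, S.~Khuller, D.~Kravets, and B.~Schieber. Efficient minimum cost matching and transportation using the quadrangle inequality. \emph{Journal of Algorithms}, 19, 1995.

\bibitem{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{BCK24} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, M.~Probst Gutenberg, and S.~Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. arXiv:2407.10830, 2024.

\bibitem{BCK23} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{FOCS}, 2023.

\bibitem{BE15} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015.

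\bibitem{CK09} S.~Cabello and C.~Knauer. Algorithms for graphs of bounded treewidth via orthogonal range searching. \emph{Computational Geometry}, 42, 2009.

\bibitem{CKL22} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022. arXiv:2203.00671.

\bibitem{CMSW19} R.~Colini-Baldeschi, J.~Mestre, O.~Schrijvers, and C.~A. Wilkens. The Ad Types Problem. arXiv:1907.04400, 2019.

\bibitem{C91} T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1, 1991.

\bibitem{DLY21} S.~Dong, Y.~T. Lee, and G.~Ye. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. In \emph{STOC}, 2021. arXiv:2011.05365.

\bibitem{DY23} S.~Dong and G.~Ye. Faster min-cost flow and approximate tree decomposition on bounded treewidth graphs. arXiv:2308.14727, 2023.

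\bibitem{EOS07} B.~Edelman, M.~Ostrovsky, and M.~Schwarz. Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords. \emph{American Economic Review}, 97, 2007.

\bibitem{ECLS21} H.~Elzayn, R.~Colini-Baldeschi, B.~Lan, and O.~Schrijvers. Equilibria in auctions with ad types. Preprint, 2021.

\bibitem{FT87} M.~L. Fredman and R.~E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. \emph{Journal of the ACM}, 34, 1987.

\bibitem{HS90} D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{Journal of the ACM}, 37, 1990.

\bibitem{IK06} G.~Iyengar and A.~Kumar. Characterizing optimal adword auctions. arXiv:cs/0611063, 2006.

\bibitem{K55} H.~W. Kuhn. The Hungarian method for the assignment problem. \emph{Naval Research Logistics Quarterly}, 2, 1955.

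\bibitem{L83} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91, 1983.

\bibitem{M86} M.~Minoux. Solving integer minimum cost flows with separable convex cost objective polynomially. \emph{Mathematical Programming Study}, 26, 1986.

\bibitem{M81} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.

\bibitem{T85} \'E.~Tardos. A strongly polynomial minimum cost circulation algorithm. \emph{Combinatorica}, 5, 1985.

\bibitem{V07} H.~R. Varian. Position auctions. \emph{International Journal of Industrial Organization}, 25, 2007.

\bibitem{W26} A.~Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

\end{thebibliography}

\end{document}
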